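# Clausal Abstraction Beyond Resolution: The Exact Frege Depth of CAQE Refutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QBF solver CAQE is usually placed at the weak end of QBF resolution, next to level-ordered Q-resolution. We show that the auxiliary variables in its SAT queries take it beyond resolution. We consider false QCNFs and measure a run by its SAT calls together with the resolution refutations that answer them.

For every line-based propositional proof system $\mathsf P$ with two standard closure properties, $\mathsf P{+}\forall\mathsf{red}$ simulates CAQE if and only if $\mathsf P$ simulates depth-2 Frege. This holds for the core procedure, and also with failed assumptions and reuse of refinements. The simulation allows unbounded quantifier alternation, while the converse needs only three blocks. In particular, neither QCDCL nor IRM-calc nor the QBF versions of cutting planes and polynomial calculus simulate even the core procedure, and the gaps are exponential. This answers a question of Böhm and Beyersdorff.

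With CAQE's strong UNSAT refinement, the required Frege depth rises to exactly three. Here the exponential lower bound for depth two holds even in the presence of an NP oracle.

## 1 Introduction

Three paradigms dominate the solving of quantified Boolean formulas (QBF): conflict-driven learning (QCDCL), expansion, and clausal abstraction. The last was introduced with the solvers Qesto [JM15] and CAQE [RT15]. It assigns a SAT solver to each quantifier block, and these solvers tell each other which clauses remain to be satisfied. CAQE has been very successful in the QBF competitions.

Proof complexity has so far offered no reason for this success. Tentrup [Ten17] modelled clausal abstraction by the calculus $\forall\mathsf{Red{+}Res}$ and proved this calculus equivalent to level-ordered Q-resolution. Recently, Böhm and Beyersdorff [BB26] gave a tight model of the core procedure of CAQE. Treating propositional reasoning as free, they showed that it is simulated by Q-resolution on bounded alternation, and by QCDCL on preprocessed $\Sigma_3^b$ formulas.

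They also pointed to a gap. The SAT queries of CAQE contain a *selector* variable for each clause, and the propositional steps of $\forall\mathsf{Red{+}Res}$ do not. They therefore asked whether $\forall\mathsf{Red{+}Res}$ simulates the core procedure when SAT calls are not free, and whether it captures CAQE with failed assumptions. They left the optimised versions of the solver to future work.

**Our results.** We determine how strong a proof system of the form $\mathsf P{+}\forall\mathsf{red}$ has to be in order to simulate CAQE on false QCNFs. As is usual for CDCL-based solvers, the SAT solver may answer a query with any resolution refutation. We do not consider preprocessing or expansion refinements.

**(a) The threshold is depth-2 Frege.** Let $\mathsf P$ have the closure properties (S1) and (S2) of Section 2. Then $\mathsf P{+}\forall\mathsf{red}$ simulates CAQE if and only if $\mathsf P$ simulates depth-2 Frege, that is, resolution with arbitrary DNFs (Theorem 13). The threshold is the same for the core procedure and for CAQE with failed assumptions and reuse.

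**(b) CAQE is not a resolution solver.** There are $\Sigma_3^b$ formulas with polynomial-size runs of the core procedure that need exponential size in QCDCL, long-distance Q-resolution and IRM-calc. There are also such formulas for the QBF versions of $\mathsf{Res}(k)$, cutting planes and polynomial calculus (Corollary 14). Hence both questions of [BB26] have a negative answer when refutations are counted. If only SAT calls are counted and alternation is bounded, then $\forall\mathsf{Red{+}Res}$ does capture failed assumptions without reuse (Proposition 6).

**(c) Strong UNSAT refinement adds exactly one level.** With this optimisation from [RT15], CAQE is simulated by depth-3 Frege with universal reduction (Theorem 7). Depth two does not suffice, even with an NP oracle (Theorems 17 and 18). So the oracle simulation by Q-resolution from [BB26] fails for this version.

| Version of CAQE | Least $d$ such that $\mathsf{Frege}_d{+}\forall\mathsf{red}$ simulates it | Simulated by Q-resolution with an NP oracle | Relation to QCDCL with cube learning, all steps counted |
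|---|---|---|---|
| core procedure | 2 | yes | incomparable |
| failed assumptions, reuse | 2 | yes | incomparable |
| strong UNSAT refinement | 3 | no | incomparable |

The main technical step is to hide extension variables in a QBF. A selector of CAQE is one half of the definition of a cube. We make the refinement loop deliver the other half, one implication for each universal move. Under any single universal move, the gadget that does this collapses to tautologies, and so it is useless to the other calculi. The upper bound does not depend on a lucky choice of moves: every run with minimal failed assumptions reaches the same final SAT query after polynomially many calls.

**Related work.** Janota and Marques-Silva [JM15] already observed that selectors resemble Tseitin variables. Yolcu and Heule [YH23] separated propositional systems with extension variables that only one of the systems can use, although their guards work differently from ours. Tentrup [Ten17] showed that strong refinements speed up $\forall\mathsf{Red{+}Res}$ exponentially, on formulas that are easy for Q-resolution. Our constructions also use the switch variables of Papadimitriou and Wolfe [PW88] and Krajíček's idea of substituting Sipser functions into a formula [Kra94].

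**Organisation.** Section 2 fixes notation and Section 3 formalises the versions of CAQE. Section 4 contains the simulations. Section 5 constructs the formulas with hidden extension variables, and Section 6 derives results (a) and (b). Section 7 treats strong refinements. We conclude in Section 8.

## 2 Preliminaries

A QCNF has the form
$$\Phi=\forall U_0\exists X_1\forall U_1\ldots\forall U_m\exists X_{m+1}\cdot C_1\wedge\ldots\wedge C_k,$$
where only $U_0$ may be empty and no $C_r$ is tautological. It is $\Sigma_3^b$ if its prefix is $\exists X\forall U\exists T$.

We write $C|_V$ for the subclause of $C$ over the variables $V$. The clause $C_r^{\le j}$ consists of the literals of $C_r$ up to and including the block $X_j$, and $C_r^{>j}$ consists of the others. The clause $C_r^{\le0}$ is empty. The set of assignments of $U$ is $\langle U\rangle$. For $\mu\in\langle U\rangle$, $N_\mu$ is the clause over $U$ that only $\mu$ falsifies. *Exponential* means at least $2^{|\Phi|^\varepsilon}$ for some $\varepsilon>0$.

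**Bounded-depth Frege.** Formulas are built from literals and constants, which have depth 0, by $\wedge$ and $\vee$ of unbounded arity. Negation is defined by De Morgan's laws. A line of $\mathsf{Frege}_d$ is a set of formulas of depth at most $d-1$, read as a disjunction. The axioms are $1$ and $x\vee\bar x$. The rules are weakening, $\wedge$-introduction, $\vee$-introduction and cut. Size is the number of symbols.

Thus $\mathsf{Frege}_1$ is resolution, where axioms and weakening can be eliminated at no cost. $\mathsf{Frege}_2$ is resolution with DNFs. Replacing the variables of a resolution derivation by formulas of depth at most $d-1$ gives a $\mathsf{Frege}_d$ derivation.

For a set $\mathcal D=\{D_1,D_2,\ldots\}$ of non-empty consistent cubes, let $\mathrm{Ext}(\mathcal D)$ consist of the clauses
$$\neg D_i\vee d_i\qquad\text{and}\qquad\bar d_i\vee\ell\quad(\ell\in D_i),$$
where the $d_i$ are new variables. The following is standard (cf. [AB04]).

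**Lemma 1.** *If a CNF $F$ has a $\mathsf{Frege}_2$ refutation of size $s$, then there is a non-empty $\mathcal D$ of size $O(s)$ such that $F\wedge\mathrm{Ext}(\mathcal D)$ has a resolution refutation of size $s^{O(1)}$.*

*Proof.* Replace each formula $D_i$ in the refutation by $d_i$ and each formula $\neg D_i$ by $\bar d_i$. Trivial cubes become constants. Cuts become resolution steps, and the introduction rules become resolution steps with clauses of $\mathrm{Ext}(\mathcal D)$. ∎

**Closure properties.** Let $\mathsf P$ be a sound line-based refutation system in which clauses can be written as lines.

- **(S1)** Every substitution $\sigma$ of literals and constants for variables maps lines to lines, and maps each inference to one that has a derivation of polynomial size. For a clause $C$, the line $C\sigma$ and its simplification have short derivations from each other. If $C\sigma$ is satisfied or tautological, it has a short derivation without hypotheses.
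- **(S2)** Suppose the clauses $E_1,\ldots,E_g$ have a refutation, and $K$ is a clause over other variables. Then $K$ can be derived with polynomial overhead from any clauses $E'_h\subseteq E_h\vee K$ $(h\le g)$.

Property (S1) holds for resolution, $\mathsf{Res}(k)$, cutting planes ($\mathsf{CP}$), polynomial calculus with resolution ($\mathsf{PCR}$), $\mathsf{Frege}_d$ and Frege. Our lower bounds need only (S1). Property (S2) holds for $\mathsf{Frege}_d$ and Frege, by adding $K$ to every line.

**QBF systems.** The system $\mathsf P{+}\forall\mathsf{red}$ [BBCP20] adds a reduction rule to $\mathsf P$. It infers $L|_\beta$ from $L$, where $\beta$ assigns some variables of a universal block and no variable of a later block occurs in $L$. For resolution this gives QU-resolution. In the version *with an NP oracle* (cf. [BHP20]), we allow every line that follows propositionally from earlier lines.

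Long-distance Q-resolution ($\mathsf{LD\text{-}Q\text{-}Res}$) [BJ12] uses existential pivots and universal reduction. A universal variable may occur with opposite signs in the two premises only if it is right of the pivot. This system simulates Q-resolution and QCDCL refutations, with or without cube learning [BB23, BPB24]. IRM-calc simulates $\mathsf{LD\text{-}Q\text{-}Res}$ and the expansion calculi $\forall\mathsf{Exp{+}Res}$ and IR-calc [BCJ19]. We recall its rules in Section 5.

## 3 Formalising full CAQE as a proof system

The SAT solver of the block $X_j$ has selectors $b_1,\ldots,b_k$. For $S,J\subseteq\{1,\ldots,k\}$ put
$$\mathrm{Sel}_j(S):=\bigwedge_{r\in S}\bigl(C_r|_{X_j}\vee b_r\bigr),\qquad\mathrm{Ref}_j(J):=\bigvee_{r\in J}\bar b_r .$$

A **call for $X_j$** receives the set $S$ of clauses that are not yet satisfied. It keeps a list $\mathcal R_j$ of refinements and repeatedly poses the query
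$$\mathrm{Sel}_j(S)\wedge\bigwedge_{J\in\mathcal R_j}\mathrm{Ref}_j(J).$$

- If the query has a model with $X_j$-part $\alpha$, the clauses of $S$ that $\alpha$ does not satisfy are passed to $U_j$. The answer "true" is returned unchanged. The answer "false" comes with a subset of the passed clauses, its *core*, which is added to $\mathcal R_j$.
- If the query is unsatisfiable, the call returns "false" with a core $J\subseteq S$. The SAT solver supplies a resolution refutation of the query with $J$ in place of $S$.

For the last block, $\mathcal R_{m+1}$ consists of all singletons, and a model yields the answer "true".

A **call for $U_j$** tries assignments proposed by its own SAT solver and passes on the clauses they do not satisfy. At the first answer "false" it stops and returns that answer with its core. It returns "true" when no candidate is left. We use only that it never tries an assignment twice in one call and never rules out a winning one.

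We distinguish three versions.

- In $\mathsf{CAQE}^{\rm core}$, every call returns its whole input set as core, and refinements are discarded when a call ends. This is the procedure studied in [BB26].
- In $\mathsf{CAQE}^{\rm FA}$, a core is any set of failed assumptions as above. Refinements may be discarded or reused in later calls.
- $\mathsf{CAQE}^{\rm strong}$ is $\mathsf{CAQE}^{\rm FA}$ with strong UNSAT refinements [RT15, Ten17]. Write $r\preceq_jq$ if $C_r^{>j}\subseteq C_q^{>j}$. Then $\mathrm{Ref}_j(J)$ is replaced by
$$\bigvee_{q\in J}a_q\qquad\text{and}\qquad\bar a_q\vee\bar b_r\quad(q\in J,\ r\preceq_jq).$$
It will not matter whether the new variables $a_q$ are shared between refinements.

The *size* of a run is the number of SAT calls plus the total length of the refutations. If an incremental solver shares lemmas between calls, writing the refutations out separately costs at most a factor of the number of calls. A proof system *simulates* a version if every run of size $s$ on a false $\Phi$ is matched by a refutation of size polynomial in $s+|\Phi|$. A run has *minimal cores* if the last block always returns $\subseteq$-minimal cores.

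**Definition 2 (clausal abstraction proofs).** The lines of $\mathsf{CA}$ are pairs $(J,j)$ with $J\subseteq\{1,\ldots,k\}$ and $0\le j\le m+1$.

- *Axiom:* $(\{r\},m+1)$.
- *Weakening:* from $(J,j)$ infer $(J',j)$ for $J'\supseteq J$.
- *Step:* from $(J_1,j),\ldots,(J_g,j)$ infer $(J,j-1)$. This requires that $\bigvee_{r\in J}C_r|_{U_{j-1}}$ is not tautological, and that a resolution refutation $\pi$ of $\mathrm{Sel}_j(J)\wedge\bigwedge_h\mathrm{Ref}_j(J_h)$ is given.

A refutation ends with a line $(J,0)$. Its size includes the refutations $\pi$. The system $\mathsf{CA}^{\rm strong}$ uses strong refinements instead.

**Lemma 3.** *A run of $\mathsf{CAQE}^{\rm core}$ or $\mathsf{CAQE}^{\rm FA}$ on a false QCNF yields a $\mathsf{CA}$ refutation in polynomial time. A run of $\mathsf{CAQE}^{\rm strong}$ likewise yields a $\mathsf{CA}^{\rm strong}$ refutation.*

*Proof.* Go through the calls for existential blocks that return "false", in the order in which they return. A call for $X_j$ with core $J$ gives a step with conclusion $(J,j-1)$. Each member of $\mathcal R_j$ is an axiom or contains a core returned earlier for $X_{j+1}$, so the premises are available. The current assignment of $U_{j-1}$ satisfies no clause of $J$, which gives the side condition. ∎

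## 4 Simulating CAQE in bounded depth

Put $E_j(J):=\bigvee_{r\in J}C_r|_{X_j}$.

**Lemma 4.** *In a step of $\mathsf{CA}$, the clauses $E_j(J_h)$ with $J_h\subseteq J$ have a $\mathsf{Frege}_2$ refutation of size polynomial in $|\pi|+|\Phi|$.*

*Proof.* In $\pi$, replace $b_r$ by the cube $\neg(C_r|_{X_j})$ if $r\in J$, and by $0$ otherwise. The selector clauses now follow from axioms by $\wedge$-introduction. If $J_h\not\subseteq J$, the image of $\mathrm{Ref}_j(J_h)$ contains $1$. Otherwise it follows from $E_j(J_h)$ by $\vee$-introduction and weakening. ∎

**Theorem 5.** *If $\mathsf P$ satisfies (S1) and (S2) and simulates $\mathsf{Frege}_2$, then $\mathsf P{+}\forall\mathsf{red}$ simulates $\mathsf{CA}$ on all false QCNFs.*

*Proof.* Represent $(J,j)$ by the clause $K(J,j):=\bigvee_{r\in J}C_r^{\le j}$. Axioms become clauses of $\Phi$, and $K(J,0)$ is empty. Weakening is the case of (S2) in which $E_1$ is the empty clause.

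For a step, put $K:=K(J,j-1)\vee\bigvee_{r\in J}C_r|_{U_{j-1}}$. If $J_h\subseteq J$, then $K(J_h,j)\subseteq E_j(J_h)\vee K$. By Lemma 4, these clauses $E_j(J_h)$ have a short $\mathsf P$ refutation, so (S2) gives a short derivation of $K$. Its literals over $U_{j-1}$ can be falsified simultaneously, and one reduction yields $K(J,j-1)$. ∎

Tentrup's $\forall\mathsf{Red{+}Res}$ is $\mathsf{CA}$ without selectors and weakening. In a step it has $J=\bigcup_hJ_h$, and $\pi$ refutes $\bigwedge_hE_j(J_h)$. (We have merged each of its resolution steps with the subsequent reduction.) If the refutations $\pi$ are not counted, selectors make no difference.

**Proposition 6.** *A run of $\mathsf{CAQE}^{\rm core}$ or $\mathsf{CAQE}^{\rm FA}$ with $s$ SAT calls on a false QCNF yields a $\forall\mathsf{Red{+}Res}$ refutation with $O(s+k)$ lines. Conversely, a refutation with $s$ lines yields a run of $\mathsf{CAQE}^{\rm FA}$ without reuse that makes at most $(4s)^m+1$ SAT calls.*

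*Proof.* For each line $(J,j)$ of the $\mathsf{CA}$ refutation we derive a line $(J',j)$ with $J'\subseteq J$. In a step we use only the premises with $J_h\subseteq J$. The clauses $E_j(J'_h)$ are then unsatisfiable by Lemma 4.

For the converse, let $(J,j-1)$ be derived from the lines $(J_h,j)$. We show by downward induction on $j$ that a call for $X_j$ on any $S\supseteq J$ can return the core $J$. For $j=m+1$ this takes one SAT call.

For $j\le m$, each proposed $\alpha$ falsifies some $E_j(J_h)$. The universal call then falsifies the $U_j$-literals of $J_h$, and by induction it obtains the core $J_h$. No $J_h$ occurs twice. When the query becomes unsatisfiable, $J$ is a core because it contains all the refinements. The number of calls satisfies $c_j\le s+1+s(1+c_{j+1})\le4s\,c_{j+1}$. ∎

By Tentrup's translation [Ten17], Q-resolution with an NP oracle therefore simulates both versions at any alternation depth.

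**Theorem 7.** *$\mathsf{Frege}_3{+}\forall\mathsf{red}$ simulates $\mathsf{CA}^{\rm strong}$ on all false QCNFs.*

*Proof.* Represent $(J,j)$ by the line
$$L(J,j):=\bigvee_{q\in J}\Delta_q^j,\qquad\text{where }\ \Delta_q^j:=\bigwedge_{r\preceq_jq}C_r^{\le j}.$$
Each $\Delta_q^{m+1}$ is the matrix of $\Phi$. Each $\Delta_q^0$ has the empty clause as a conjunct, so $L(J,0)$ yields a contradiction. It remains to simulate a step. Put
$$K^\forall:=\bigvee_{r\in J}C_r|_{U_{j-1}},\qquad L:=L(J,j-1)\vee K^\forall,\qquad\Theta_q:=\bigwedge_{r\in J,\ r\preceq_jq}C_r|_{X_j}.$$

We first derive $\neg\Delta_q^j\vee\Theta_q\vee L$ for every $q$. Let $r\in J$ with $r\preceq_jq$, and let $r'\preceq_{j-1}r$. Then $r'\preceq_jq$, so $C_{r'}^{\le j}$ is a conjunct of $\Delta_q^j$. Moreover,
$$C_{r'}^{\le j}\subseteq C_{r'}^{\le j-1}\vee K^\forall\vee C_r|_{X_j}.$$
Hence $\wedge$-introduction over $r'$ gives $\neg\Delta_q^j\vee\Delta_r^{j-1}\vee K^\forall\vee C_r|_{X_j}$. Weakening and $\wedge$-introduction over $r$ give the required line. Cutting with the premises, we obtain
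$$\bigvee_{q\in J_h}\Theta_q\vee L\qquad\text{for every }h.\tag{1}$$

In $\pi$, replace $a_q$ by $\Theta_q$, replace $b_r$ as in Lemma 4, and add $L$ to every line. The clauses $\bigvee_{q\in J_h}a_q$ become the lines (1). The selector clauses and the clauses $\bar a_q\vee\bar b_r$ become tautologies with short derivations. So we have derived $L$, and one reduction removes $K^\forall$. All formulas in the lines have depth at most 2. ∎

## 5 Lower bounds via hidden extension variables

Fix an unsatisfiable CNF $F$ without tautological clauses and a non-empty set $\mathcal D$ of non-empty consistent cubes, both over the variables $V$. We build a QBF that looks like $F\wedge\mathrm{Ext}(\mathcal D)$ to CAQE and like $F$ to the other calculi.

Let $H:=\{(i,\ell):\ell\in D_i\}$. Choose a non-empty block $U$ with $|H|\le2^{|U|}\le2|H|$, and identify $H$ with a subset of $\langle U\rangle$. Take new variables $Y=\{y_h:h\in H\}$ and $T=\{t_i:D_i\in\mathcal D\}$. The *base clauses* are:

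- the *outer clauses*, namely the clauses of $F$ and $\bar y_h\vee\ell$ for $h=(i,\ell)\in H$;
- $A_i:=\neg D_i\vee t_i$ for $D_i\in\mathcal D$;
- $B_h:=y_h\vee N_h\vee\bar t_i$ for $h=(i,\ell)\in H$.

The selector of $A_i$ will play the role of $d_i$. Its selector clause says $D_i\to d_i$. The core $\{A_i,B_{(i,\ell)}\}$ supplies $d_i\to y_{(i,\ell)}$, and hence $d_i\to\ell$.

We need to force CAQE to find all these cores and to keep the number of optimal moves polynomial. For this we adapt the reduction to minimal unsatisfiability from [PW88].

Let $G_1,\ldots,G_n$ be the following *groups*: the singletons of the outer clauses, and the pairs $\{A_i,B_{(i,\ell)}\}$. Let $E_g$ be the disjunction of all literals over $V\cup Y$ that occur in $G_g$. It is not tautological. Take new variables $e,z_1,\ldots,z_n$ and put $Z_g:=\bigvee_{g'\ne g}z_{g'}$.

**Definition 8.** The QCNF $\Phi(F,\mathcal D)$ has the prefix $\exists X\forall U\exists T$ with $X:=V\cup Y\cup\{e,z_1,\ldots,z_n\}$. For each base clause $C$ it contains
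$$C\vee e\vee\bigvee_{g:\,C\notin G_g}z_g,$$
which we still call by the name of $C$. It also contains the *control clauses*

- (c1) $\bar z_g\vee\bar z_{g'}$ for $g<g'$,
- (c2) $\bar z_g\vee Z_g\vee\bar\ell$ for each $g$ and each $\ell\in E_g$,
- (c3) $\bar z_g\vee Z_g\vee E_g\vee\bar e$ for each $g$,
- (c4) $\bar e\vee z_1\vee\ldots\vee z_n$.

An *obstacle* is a group or the singleton of a control clause.

The size of the formula and the number of obstacles are polynomial in the size of $F$ and $\mathcal D$. No obstacle contains another. For $\alpha\in\langle X\rangle$, let $S_\alpha$ be the set of clauses that $\alpha$ does not satisfy. Following [BB26], $\alpha$ is an *optimal move* if $S_\alpha$ is $\subseteq$-minimal.

**Lemma 9.** *Every $S_\alpha$ contains an obstacle, and every obstacle equals $S_\alpha$ for some $\alpha$.*

*Proof.* Call the $z_g$ switches. For the first claim there are three cases.

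- If at least two switches are on, a clause (c1) is falsified.
- Suppose exactly $z_g$ is on. If a literal of $E_g$ is true, a clause (c2) is falsified. Otherwise (c3) is falsified if $e=1$, and $G_g\subseteq S_\alpha$ if $e=0$.
- Suppose no switch is on. If $e=1$, then (c4) is falsified. If $e=0$, then $S_\alpha$ contains a clause of $F$.

The table proves the second claim. Variables that are not mentioned are arbitrary.

| Obstacle | Switches on | $e$ | Literals of $E_g$ |
|---|---|---|---|
| $G_g$ | $z_g$ | 0 | all false |
| (c1) for $g,g'$ | $z_g,z_{g'}$ | 1 | |
| (c2) for $g,\ell$ | $z_g$ | 1 | only $\ell$ true |
| (c3) for $g$ | $z_g$ | 1 | all false |
| (c4) | none | 1 | |

In the first row, $z_g$ satisfies every base clause outside $G_g$. In the other rows, $e$ satisfies all base clauses. In each row, the control clauses outside the obstacle are satisfied by inspection. ∎

**Theorem 10.** *Suppose $F\wedge\mathrm{Ext}(\mathcal D)$ has a resolution refutation of length $s$, and let $\Phi:=\Phi(F,\mathcal D)$. Then $\Phi$ is false. Consider any run of $\mathsf{CAQE}^{\rm FA}$ with minimal cores, or any run of $\mathsf{CAQE}^{\rm core}$ that proposes only optimal moves for $X$. The run makes $|\Phi|^{O(1)}$ SAT calls, and each of its unsatisfiable queries has a resolution refutation of length $s+|\Phi|^{O(1)}$. Runs of both kinds exist.*

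*Proof.* Under $\alpha\in\langle X\rangle$ and $\mu\in\langle U\rangle$, the matrix consists of empty clauses, positive unit clauses and at most one negative unit clause. Its minimal unsatisfiable subsets are obstacles. By Lemma 9, $S_\alpha$ contains an obstacle. If this is a singleton, every $\mu$ wins, and if it is $\{A_i,B_h\}$, then $\mu=h$ wins. So $\Phi$ is false.

In both kinds of run, every refinement for $X$ is an obstacle. For the core procedure this holds because the minimal sets $S_\alpha$ are the obstacles. No refinement is added twice.

Suppose an obstacle $O$ has not been added yet. Take $\alpha$ with $S_\alpha=O$ and set exactly the selectors of $O$ to 1. This is a model of the query, because no other obstacle is contained in $O$, and $\alpha$ is an optimal move. Hence the run can continue, and it ends exactly when all obstacles have been added. Each iteration makes at most $1+2\cdot2^{|U|}$ SAT calls, and the unsatisfiable queries for $T$ have refutations of constant length.

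It remains to refute the final query. The singleton refinements give all control clauses and outer clauses. For each $g$, resolving $\mathrm{Ref}_1(G_g)$ with the selector clauses gives a subclause of $E_g\vee e\vee Z_g$. Using (c3), (c2) and (c1) in turn, we obtain
$$\bar z_g\vee Z_g\vee E_g,\qquad\bar z_g\vee Z_g,\qquad\bar z_g .$$
Then (c4) gives $\bar e$. With these unit clauses we remove $e$ and the switches from the remaining clauses. This yields $F$ and, for each $h=(i,\ell)$,
$$\neg D_i\vee b_{A_i},\qquad\bar b_{A_i}\vee\bar b_{B_h},\qquad y_h\vee b_{B_h},\qquad\bar y_h\vee\ell .$$
The last three clauses give $\bar b_{A_i}\vee\ell$. We have derived $F\wedge\mathrm{Ext}(\mathcal D)$ with $d_i=b_{A_i}$, and $s$ further steps finish the refutation. ∎

A CDCL solver with restarts and suitable decisions finds such refutations with polynomial overhead [PD11, AFT11]. The QCDCL proof systems are given the same freedom.

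We turn to the other calculi. For $\mu\in\langle U\rangle$, let $\sigma_\mu$ be the substitution that fixes $V$, assigns $U$ according to $\mu$, and maps
$$e,z_g\mapsto0,\qquad y_{(i,\ell)}\mapsto\ell,\qquad t_i\mapsto\begin{cases}\ell&\text{if }\mu=(i,\ell)\in H,\\1&\text{otherwise.}\end{cases}$$
On $X$ it does not depend on $\mu$.

**Lemma 11.** *Each $\sigma_\mu$ maps every clause of $\Phi(F,\mathcal D)$ to a clause of $F$, a tautology or a satisfied clause.*

*Proof.* Each control clause contains $\bar e$ or some $\bar z_g$. The outer clauses become clauses of $F$ or $\bar\ell\vee\ell$. The clause $A_i$ is satisfied or becomes $\neg D_i\vee\ell$ with $\ell\in D_i$. The clause $B_h$ is satisfied if $\mu\ne h$, and becomes $\ell\vee\bar\ell$ otherwise. ∎

We recall IRM-calc [BCJ19] for the prefix $\exists X\forall U\exists T$. Lines are clauses of existential literals. Each $T$-literal is annotated with a partial map $U\to\{0,1,*\}$. The operation $\mathrm{inst}(\eta,C)$ extends every annotation in $C$ by the values of $\eta$ where it is undefined. The rules are as follows.

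- An *axiom* drops the universal literals of a clause and annotates its $T$-literals with the assignment that falsifies them.
- *Instantiation* infers $\mathrm{inst}(\eta,C)$ for $\eta$ with values in $\{0,1\}$.
- *Merging* joins two copies of a literal whose annotations have the same domain, and writes $*$ where they differ.
- *Resolution* over $X$ is as usual. Over $T$, it infers $\mathrm{inst}(\eta,C_1)\vee\mathrm{inst}(\xi,C_2)$ from $C_1\vee t^{\tau\cup\xi}$ and $C_2\vee\bar t^{\,\tau\cup\eta}$. Here $\tau,\xi,\eta$ have disjoint domains, and $\tau$ has values in $\{0,1\}$.

**Theorem 12.** *Let $\Phi:=\Phi(F,\mathcal D)$.*

1. *If $\mathsf P$ satisfies (S1) and $\Phi$ has a $\mathsf P{+}\forall\mathsf{red}$ refutation of size $s$, then $F$ has a $\mathsf P$ refutation of size $(s+|\Phi|)^{O(1)}$.*
2. *If $\Phi$ has an IRM-calc refutation with $s$ lines, then $F$ has a resolution refutation of length $O(s|H|^2)$.*

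*Proof.* (1) For each line $L$ in turn, we derive $L\sigma_\mu$ for all $\mu\in\langle U\rangle$. Input clauses are handled by Lemma 11 and propositional inferences by (S1).

Suppose $L|_\beta$ is obtained by reduction. Then $L$ contains no variable of $T$. Hence $(L|_\beta)\sigma_\mu=L\sigma_{\mu'}$, where $\mu'$ is $\mu$ overwritten by $\beta$, and this line has already been derived. Since $2^{|U|}\le2|H|$, the total size is polynomial.

(2) For an annotation $\tau$ and $\mu\in\langle U\rangle$, let $[\tau,\mu]$ be the set of all $\nu\in\langle U\rangle$ that agree with the Boolean values of $\tau$, and agree with $\mu$ outside the domain of $\tau$. For a line $C$, obtain $C[\mu]$ by applying $\sigma_\mu$ to the $X$-literals and replacing each annotated literal $\lambda^\tau$ by
$$\bigvee_{\nu\in[\tau,\mu]}\lambda\sigma_\nu .$$
We derive all clauses $C[\mu]$ from $F$ in $\mathsf{Frege}_1$.

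Axioms are covered by Lemma 11. Merging becomes weakening, and resolution over $X$ remains a cut. For instantiation, $\mathrm{inst}(\eta,C)[\mu]=C[\mu']$, where $\mu'$ is $\mu$ overwritten by $\eta$.

Now consider resolution over $t\in T$. Negative $T$-literals have total annotations in the axioms, and hence in all lines. So $\xi$ is empty, $\tau\cup\eta$ is total, and the resolvent is $R=\mathrm{inst}(\eta,C_1)\vee C_2$. Fix $\mu$ and put $W:=[\tau\cup\eta,\mu]$. The second premise gives
$$C_2[\mu]\vee\bigvee_{\nu\in W}\bar t\sigma_\nu.\tag{2}$$
For $\nu\in W$, let $\mu_\nu$ agree with $\nu$ on the domain of $\eta$ and with $\mu$ elsewhere. Then $[\tau,\mu_\nu]=\{\nu\}$, so the first premise gives $C_1[\mu_\nu]\vee t\sigma_\nu$. As $\nu$ agrees with the Boolean values of $\eta$, we have $C_1[\mu_\nu]\subseteq\mathrm{inst}(\eta,C_1)[\mu]$. At most $|W|$ cuts with (2), together with weakening, give $R[\mu]$.

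Each line thus costs $O(4^{|U|})=O(|H|^2)$ steps. ∎

## 6 CAQE vs QCDCL and other calculi

**Theorem 13.** *Let $\mathsf P$ satisfy (S1) and (S2). The following are equivalent.*

1. *$\mathsf P$ simulates $\mathsf{Frege}_2$ on unsatisfiable CNFs.*
2. *$\mathsf P{+}\forall\mathsf{red}$ simulates $\mathsf{CAQE}^{\rm core}$ and $\mathsf{CAQE}^{\rm FA}$ on all false QCNFs.*
3. *$\mathsf P{+}\forall\mathsf{red}$ simulates at least one of these two versions on false $\Sigma_3^b$ QCNFs with logarithmically many universal variables.*

*Proof.* Lemma 3 and Theorem 5 show that (1) implies (2), and (2) trivially implies (3).

Assume (3), and let $F$ have a $\mathsf{Frege}_2$ refutation of size $s$. Choose $\mathcal D$ by Lemma 1. By Theorem 10, both versions have runs of size $(s+|F|)^{O(1)}$ on $\Phi(F,\mathcal D)$. So this formula has a $\mathsf P{+}\forall\mathsf{red}$ refutation of polynomial size. Theorem 12 turns it into a $\mathsf P$ refutation of $F$ of polynomial size. ∎

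**Corollary 14.** *For each of the following systems, there are false $\Sigma_3^b$ QCNFs that require exponential size in that system and have polynomial-size runs of $\mathsf{CAQE}^{\rm core}$ and $\mathsf{CAQE}^{\rm FA}$:*

1. *IRM-calc, and hence $\mathsf{LD\text{-}Q\text{-}Res}$, QCDCL, $\forall\mathsf{Exp{+}Res}$, Q-resolution and $\forall\mathsf{Red{+}Res}$;*
2. *$\mathsf{Res}(k){+}\forall\mathsf{red}$ for any fixed $k$, including QU-resolution;*
3. *$\mathsf{CP}{+}\forall\mathsf{red}$ and $\mathsf{PCR}{+}\forall\mathsf{red}$.*

*Proof.* By Lemma 1 and Theorems 10 and 12, we need only CNFs with polynomial-size $\mathsf{Frege}_2$ refutations that are exponentially hard for the underlying propositional system. For (1) and (2), Segerlind, Buss and Impagliazzo [SBI04] provide CNFs that have polynomial-size $\mathsf{Res}(k+1)$ refutations and need exponential size in $\mathsf{Res}(k)$.

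For (3) we use the usual lifted formulas. Let $G$ have constant width and a resolution refutation of size $s$, and let $f$ have a decision tree with $L$ leaves. Replace each variable of $G$ by a copy of $f$ on fresh variables. For each clause of $G$ and each choice of one falsifying leaf per literal, the CNF $G\circ f$ has a clause that forbids this choice.

This CNF has a $\mathsf{Frege}_2$ refutation of size $(sL)^{O(1)}$. Replace each literal in the refutation of $G$ by the disjunction of its satisfying leaves. The images of the initial clauses follow by cutting the clauses of $G\circ f$ with the tautologies "some leaf is reached". A resolution step takes $O(L^2)$ cuts, since distinct leaves contradict each other.

For $\mathsf{CP}$, take the 3-CNFs of [BG01], which have $N$ variables, polynomial-size resolution refutations, and require width $w=\Omega(\sqrt N)$. Composed with an index gadget of size $N^{O(1)}$, they require $\mathsf{CP}$ length $N^{\Omega(w)}$ [GGKS20].

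For $\mathsf{PCR}$, take the constant-width CNFs of [GL10], which have polynomial-size resolution refutations and require degree $\Omega(\sqrt N)$. Let $f$ be the parity of two bits. Fixing a random bit of each pair to a random value recovers $G$ up to signs. A monomial that mentions $d$ pairs survives with probability at most $(3/4)^d$, so the size is $2^{\Omega(\sqrt N)}$. ∎

## 7 Strong refinements vs NP oracles

By Proposition 6, the separations above disappear once the other system has an NP oracle. With strong refinements we obtain one that does not.

We start from the ordering principle $\mathrm{OP}_n$, where $x_{ij}$ $(i\neq j)$ means that $i$ precedes $j$. Its clauses are
$$W_j:=\bigvee_{i\ne j}x_{ij}\quad(j\le n),\qquad\bar x_{ip}\vee\bar x_{pj}\vee x_{ij}\quad(i,j<p\le n),$$
where the last literal is omitted if $i=j$.

**Lemma 15.** *$\mathrm{OP}_n$ has a resolution refutation of length $O(n^3)$ in which every clause has at most two negative literals. Each clause of $\mathrm{OP}_n$ is the only falsified clause under some assignment.*

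*Proof.* The refutation is Stålmarck's [Stå96]. For $j\le p$ put $W_j^p:=\bigvee_{i\le p,\,i\ne j}x_{ij}$. For $j<p$, resolve $W_p^p$ with the clauses for $(i,p,j)$, $i<p$. This gives $\bar x_{pj}\vee W_j^{p-1}$, and resolving with $W_j^p$ gives $W_j^{p-1}$. The clause $W_1^1$ is empty.

A linear order with minimum $j$ falsifies only $W_j$. For the clause $(i,p,j)$, take the directed cycle $i\to p\to j\to i$, which has length two if $i=j$. Add edges from all its vertices to all vertices outside the cycle. ∎

Put $M:=n^2$. For each variable $x$ of $\mathrm{OP}_n$ and each $c\le M$, let $\Gamma_{x,c}$ be the CNF with $2M$ clauses that expresses
$$\bigwedge_{l\le M}\bigl(v_{x,c,l}\oplus v'_{x,c,l}\bigr).$$
Let $X$ be the set of all variables $v_{x,c,l}$ and $v'_{x,c,l}$, and put $\hat x:=\bigvee_c\Gamma_{x,c}$.

An *instance* $h$ is a clause of $\mathrm{OP}_n$ together with a value $c(x)\le M$ for each of its negative literals $\bar x$. We associate with $h$ a set $\mathcal A_h$ of CNFs:

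- for each positive literal $x$, the CNFs $\Gamma_{x,1},\ldots,\Gamma_{x,M}$;
- for each negative literal $\bar x$, the cubes $\neg C$ with $C\in\Gamma_{x,c(x)}$, each written as two unit clauses.

An assignment $\alpha\in\langle X\rangle$ *violates* $h$ if it falsifies every member of $\mathcal A_h$. So $\alpha$ violates some instance of a clause exactly if the values $\hat x(\alpha)$ falsify that clause. In particular, every $\alpha$ violates an instance. Each instance is the only one violated by some $\alpha$: take the assignment from Lemma 15, and for each true $x$ satisfy exactly one $\Gamma_{x,c}$, with $c=c(x)$ where this is prescribed.

There are $O(n^7)$ instances. We identify them with assignments of a block $U$ of $O(\log n)$ variables.

**Definition 16.** The QCNF $\Psi_n$ has the prefix $\exists X\forall U\exists T$, where $T$ consists of variables $t_{h,\Gamma}$. For every instance $h$ it contains the clauses
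$$C\vee N_h\vee t_{h,\Gamma}\quad(\Gamma\in\mathcal A_h,\ C\in\Gamma)\qquad\text{and}\qquad N_h\vee\bigvee_{\Gamma\in\mathcal A_h}\bar t_{h,\Gamma}.$$

Under $\alpha$ and $\mu$, the matrix is unsatisfiable exactly if $\mu$ is an instance violated by $\alpha$. So $\Psi_n$ is false, and it has size $n^{O(1)}$.

**Theorem 17.** *Every run of $\mathsf{CAQE}^{\rm strong}$ with minimal cores on $\Psi_n$ makes $n^{O(1)}$ SAT calls. Each of its unsatisfiable queries has a resolution refutation of length $n^{O(1)}$.*

*Proof.* A minimal core belongs to an instance $h$. It consists of the long clause of $h$ and one clause for each $\Gamma\in\mathcal A_h$, and unit propagation refutes it. Two distinct clauses are related by $\preceq_1$ exactly if they belong to the same pair $(h,\Gamma)$. After resolving away the selectors, the strong refinement therefore reads
$$\bigvee_{\Gamma\in\mathcal A_h}a_{h,\Gamma},\qquad\bar a_{h,\Gamma}\vee C\quad(\Gamma\in\mathcal A_h,\ C\in\Gamma).\tag{3}$$
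It excludes exactly the assignments that violate $h$. So the run refines each instance exactly once, and each iteration makes $O(2^{|U|})$ calls.

To refute the final query, let $\mathcal V_x$ be the set of all variables $a_{h,\Gamma_{x,c}}$, over all $h$ and $c$. Represent a clause of the refutation in Lemma 15 by all clauses that arise as follows. Replace each positive literal $x$ by $\bigvee\mathcal V_x$, and each negative literal $\bar x$ by some $\bar a$ with $a\in\mathcal V_x$. Each clause has polynomially many representatives. A resolution step over $x$ is simulated by at most $|\mathcal V_x|$ steps for each representative.

Consider a representative of a clause of $\mathrm{OP}_n$. The variable $a$ chosen for $\bar x$ belongs to some $\Gamma_{x,c}$. Let $h$ be the instance of the clause that takes these values as $c(x)$. For each $C\in\Gamma_{x,c(x)}$, the clauses (3) include $\bar a\vee C$ and $\bar a_{h,\neg C}\vee\bar\ell$ for $\ell\in C$. These give $\bar a\vee\bar a_{h,\neg C}$. Resolving all such clauses into the first clause of (3) gives a subclause of the representative. ∎

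For the lower bound we use Håstad's switching lemma for blocks [Hås86], in the form of [Tha22, Lemma 2].

> Let the variables be partitioned into blocks, and let $p<1/(2r)$ and $q<1/13$. Set each variable to 1 with probability $1-p$. Then, in each block, set all remaining variables to 0 with probability $1-q$. Finally, in each block that still has unset variables, set all but the first of them to 1. For any $r$-DNF, the probability that its restriction has no decision tree of depth less than $d$ is at most $(13qr)^d$.

**Theorem 18.** *Let $n$ be large. In every $\mathsf{Frege}_2{+}\forall\mathsf{red}$ refutation of $\Psi_n$, even with an NP oracle, the premises of the reduction steps have total size greater than $2^{n/3}$.*

*Proof.* Suppose their total size is at most $2^{n/3}$.

*Extracting a strategy* (cf. [BBCP20]). List the premises of the reductions in the order in which they appear as lines, followed by the empty line. None contains a variable of $T$. Replace each listed line $L$ by the entries $(L|_\mu,\mu)$ for $\mu\in\langle U\rangle$. Each $L|_\mu$ is a DNF over $X$. The number of entries and the total number of cubes are at most $2^{n/3}n^{O(1)}$.

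Let $(L|_\mu,\mu)$ be the first entry that $\alpha$ falsifies. We claim that $\mu$ is an instance violated by $\alpha$. Otherwise $\alpha\cup\mu$ extends to a model of the matrix. By induction, this model satisfies all lines up to and including $L$. Indeed, propositional inferences are sound, and a reduction premise before $L$ is true under $\alpha$ for every assignment of $U$. This contradicts the choice of the entry.

*Removing wide cubes.* In each pair $v_{x,c,l},v'_{x,c,l}$, give one variable, chosen at random, a random value. A cube that mentions at least $n$ pairs survives with probability at most $(3/4)^n$. Since $2^{n/3}n^{O(1)}(3/4)^n<1$, some such restriction turns all entries into $n$-DNFs. After renaming literals, $\Gamma_{x,c}$ is the conjunction of a block of $M$ variables.

*Switching.* Apply the switching lemma to these blocks with $r=n$, $p=1/(4n)$, $q=1/(26n)$ and $d=n-1$. The bad events have the following probabilities.

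- A given entry has no decision tree of depth at most $n-2$: at most $2^{-(n-1)}$.
- A given block is set entirely to 1: at most $e^{-n/4}$.
- For a given $x$, all blocks $(x,c)$ receive a 0: at most $e^{-n/26}$.

By the union bound, some restriction avoids all of them. It turns each $\hat x$ into a non-empty disjunction of variables. Set all but one of these to 0, and identify the remaining one with $x$. Now every entry has a decision tree of depth at most $n-2$ over the variables of $\mathrm{OP}_n$.

*Finding a minimum* (cf. [CK98]). Let $(L|_\mu,\mu)$ be the first entry that is falsified by some linear order. It exists because the last line is empty. Take such an order and its path in the decision tree of this entry. Every linear order that follows this path falsifies the entry and no earlier one, so it violates $\mu$. Hence $\mu$ is the instance of a clause $W_j$, and all these orders have the minimum $j$.

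But the path makes at most $n-2$ comparisons, so at least two elements have no known predecessor. Moving either of them to the front of the order changes no answer on the path. This is a contradiction. ∎

**Corollary 19.** *Q-resolution with an NP oracle needs $2^{\Omega(n)}$ reduction steps to refute $\Psi_n$. Every $\mathsf{LD\text{-}Q\text{-}Res}$ refutation of $\Psi_n$ has $2^{\Omega(n)}$ resolution steps over $T$ whose resolvent contains no $T$-literal.*

*Proof.* Clauses have polynomial size, so the first claim follows from Theorem 18.

For the second, call the steps in question *critical*. By induction, a line with a $T$-literal contains every variable of $U$ in at least one polarity. The side condition of $\mathsf{LD\text{-}Q\text{-}Res}$ therefore forces both premises of a critical step to have the same universal part $N_\mu$. So the resolvent is $K\vee N_\mu$ for a clause $K$ over $X$.

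Follow each critical step by the reduction to $K$. Replace every other line without $T$-literals by its $X$-part. Apart from the new reductions, every line is now an input clause or follows propositionally from earlier lines. Theorem 18 applies. ∎

**Corollary 20.** *On false QCNFs, the least $d$ such that $\mathsf{Frege}_d{+}\forall\mathsf{red}$ simulates CAQE is 2 for $\mathsf{CAQE}^{\rm core}$ and $\mathsf{CAQE}^{\rm FA}$, and 3 for $\mathsf{CAQE}^{\rm strong}$. When all steps are counted, each of the three versions and QCDCL with cube learning are exponentially separated in both directions.*

*Proof.* The depths follow from Theorems 5, 7, 17 and 18 and Corollary 14. The lower bounds for QCDCL follow from Corollaries 14 and 19.

For the other direction we use the equality formulas, as in [BB26]. They have the prefix $\exists X\forall U\exists T$ and the clauses $x_i\vee u_i\vee t_i$ and $\bar x_i\vee\bar u_i\vee t_i$ for $i\le n$, together with $\bar t_1\vee\ldots\vee\bar t_n$. They have polynomial-size QCDCL refutations with cube learning [BPB24, Proposition 5.2].

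A core obtained under $\alpha$ must contain, for each $i$, the clause with $t_i$ that $\alpha$ does not satisfy. Its refinement thus excludes only $\alpha$. Strong refinements change nothing, since $\preceq_1$ is equality here. So every run makes at least $2^n$ SAT calls. ∎

## 8 Conclusion

The selectors of CAQE give its SAT solvers names for cubes, and strong refinements add names for CNFs. Each layer of names costs a simulating Frege system exactly one level of depth. Tentrup's theorems about $\forall\mathsf{Red{+}Res}$ are unaffected, but that calculus accounts only for the number of SAT calls and not for the work inside them. One practical consequence is that neither Q-resolution nor its long-distance version can serve as a proof format for CAQE with polynomial overhead.

Our upper bounds on the final SAT queries assume suitable decisions, and we make no claim about a fixed heuristic. We also leave open whether Merge Resolution, or calculi with resolution-path dependency schemes, simulate CAQE. Finally, it would be interesting to measure how often the clauses learned inside CAQE contain several positive selectors, since such clauses are the DNFs behind our separation.
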